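# Pushforward Upper Bound Hierarchies in Weyl Algebras: a Threshold at Degree Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pushforward hierarchy bounds the spectral minimum of an operator $f$ from above using only the moments of $f$ in a fixed state. It is complete for faithful states on $C^*$-algebras, but can fail for unbounded operators. We study it for semibounded polynomial differential operators in any number of variables. It converges to the spectral minimum for every thermal state of the harmonic oscillator if and only if $f$ has degree at most four. For the Gaussian vector state and a Schrödinger operator whose polynomial potential $V$ is bounded below, it does so if and only if $\deg V\le4$. No normal state gives convergence for all semibounded operators of degree six. Finally, for the Gaussian vector state and the oscillator $-\partial^2+\omega x^2+\beta x^4$ with $\beta>0$, the error at level $d$ is $\exp\big(-(\frac{2}{3\pi^3\beta}+o(1))\log^3d\big)$.

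*Key words and phrases.* Noncommutative polynomial optimization, spectral minimum, Weyl algebra, Lanczos method, moment problem.

*Mathematics subject classification.* 47A75, 47L60, 44A60, 81Q10, 90C23

## 1 Introduction

This work concerns upper bounds on the spectral minimum, or ground state energy, of a differential operator with polynomial coefficients. The bounds come from commutative polynomial optimization. Lasserre [Las11] approximated the minimum of a polynomial $f$ by integrating it against sum-of-squares densities. He later observed [Las21] that on a compact set it is enough to use the densities $p(f)^2$ with $p$ univariate. The resulting *pushforward hierarchy* needs only matrices of size $d+1$ at level $d$. On convex bodies with Lebesgue measure its error is $O(\log^2d/d^2)$ [LS21].

On $\mathbb R^n$ with the Gaussian measure the two hierarchies behave differently. The first has error $O(1/d)$ whenever the infimum is attained [GKK26]. Slot and Wiedmer [SW24] showed that the second has the wrong limit for $x^2+x^6$. This reflects the moment indeterminacy of polynomials in Gaussian variables, studied by Berg [Ber88] and Slud [Slu93].

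Klep, Magron and Volčič [KMV26] extended both hierarchies to $C^*$-algebras and proved them complete for faithful states. For the Weyl algebra with its Gaussian vector state they proved convergence of the first hierarchy. They set the second aside because it fails for the multiplication operator $(x-1)^6$ [KMV26, Section 3.3.1]. That counterexample is commutative and involves one particular state. It leaves open for which differential operators the pushforward hierarchy converges, how fast it does so, and whether a better state would make it complete.

For a vector state, the hierarchy is the Rayleigh–Ritz method in a Krylov space, that is, the Lanczos method. It has been applied to anharmonic oscillators with a Gaussian starting vector [Fer08, FG13]. In [Fer08], convergence is assumed and the method is tested on $-\partial^2+x^8$. The influence of the decay of trial functions is studied numerically in [GF14].

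General theory identifies the limit through the Friedrichs extension of a Jacobi matrix [Sim98], and Stieltjes vectors [Nus69, MM72] supply a sufficient growth condition on the moments. Violating that condition does not imply nonconvergence. Moreover, the pushforward measure of a differential operator is often discrete, with no formula for its atoms or weights, so the density comparisons of [SW24] are unavailable.

### Contributions

We answer the three questions above as follows. All operators are semibounded, and the states are defined in Section 3.1.

1. The hierarchy converges to the spectral minimum of $f$ for every thermal state if and only if $\deg f\le4$ (Theorem 4). No ellipticity is assumed.

2. Consider a Schrödinger operator on $\mathbb R^n$ whose polynomial potential $V$ is bounded below. For the Gaussian vector state, and for each thermal state, the hierarchy converges to the spectral minimum if and only if $\deg V\le4$ (Theorem 5 and Corollary 6).

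3. A change of state repairs the hierarchy for all these Schrödinger operators at once (Example 12), but no normal state repairs it on the whole Weyl algebra. Each one fails on the sixth power of almost every rotated position operator (Theorem 7).

4. For even quartic oscillators in one variable and the Gaussian vector state, we find the exact asymptotics of the logarithm of the error (Theorem 8). The error decays faster than every power of $d$ and more slowly than every $\exp(-d^\varepsilon)$.

The convergence halves of 1 and 2 use the classical Stieltjes vector argument, and the commutative case of 2 is close to [Slu93, SW24]. To our knowledge, the remaining statements are new.

Throughout, $C$ and $c$ denote positive constants that may change from line to line. They do not depend on the test polynomial or on the large parameters $d$, $j$ and $R$.

## 2 Commutative tools

Let $\mu$ be a probability measure on $[0,\infty)$ with finite moments, and let $\mathbb R[t]_d$ be the polynomials of degree at most $d$. Define

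$$\eta_d(\mu)=\min\Big\{\int tp^2\,\mathrm d\mu\colon\ p\in\mathbb R[t]_d,\ \int p^2\,\mathrm d\mu=1\Big\}.$$

This sequence is nonincreasing and bounded below by $\min\operatorname{supp}\mu$. We first record two classical criteria in the form that we need.

**Lemma 1.** *If $\int e^{c\sqrt t}\,\mathrm d\mu<\infty$ for some $c>0$, then $\eta_d(\mu)\to\min\operatorname{supp}\mu$.*

*Proof.* Let $\nu$ be the symmetric measure on $\mathbb R$ whose image under $s\mapsto s^2$ is $\mu$. The measure $(1+s^2)\nu$ has an exponential moment, so polynomials are dense in its $L^2$ space. Taking even parts, polynomials are dense in $L^2((1+t)\mu)$. Now approximate the indicator function of a small neighborhood of $\min\operatorname{supp}\mu$. ∎

**Lemma 2.** *Suppose that*

$$p(-1)^2\le C\int tp^2\,\mathrm d\mu\qquad\text{for all }p\in\mathbb R[t].\tag{1}$$

*Then $\eta_d(\mu)\ge1/(C+1)$ for all $d$.*

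*Proof.* Given $p=a\prod(t-z_i)$, put $\tilde p=a\prod(t-|z_i|)$. Then $|\tilde p|\le|p|$ on $[0,\infty)$, and $|p|\le|\tilde p(-1)|$ on $[0,1]$. Hence

$$\int p^2\,\mathrm d\mu\le\tilde p(-1)^2+\int tp^2\,\mathrm d\mu\le(C+1)\int tp^2\,\mathrm d\mu.\qquad∎$$

The next lemma reduces (1) to an estimate near a single high energy $s$, which depends on the polynomial. It is a relative of the Nevai–Totik inequalities [NT86] used in [SW24]. Its constants do not depend on the degree.

**Lemma 3.** *For $0<\theta<\frac12$ there is $A=A(\theta)>0$ with the following property. For all $\kappa,s_0>0$ there is $C$ such that every nonzero $q\in\mathbb R[t]$ has a point $s\ge s_0$ with*

$$|q(z)|\le|q(s)|\exp\big(A\kappa\min\{|z-s|\,s^{\theta-1},\ |z-s|^\theta\}\big)\qquad(z\in\mathbb C),\tag{2}$$

$$q(-1)^2\le C\,q(s)^2\exp(-\kappa s^\theta).\tag{3}$$

*Proof.* Let $b=1/\cos\pi\theta$ and $\Omega(z)=b\operatorname{Re}(-z)^\theta$. This function is harmonic off $[0,\infty)$, where $|\nabla\Omega|=b\theta|z|^{\theta-1}$. It extends continuously to $\mathbb C$, with $\Omega(t)=t^\theta$ for $t\ge0$ and $|z|^\theta\le\Omega(z)\le b|z|^\theta$.

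Fix an integer $m\ge b\kappa(es_0)^\theta$. Let $s>0$ maximize $t^m|q(t)|e^{-\kappa t^\theta}$ on $[0,\infty)$. The function $\log|z^mq(z)|-\kappa\Omega(z)$ is subharmonic off $[0,\infty)$ and tends to $-\infty$ at infinity. By the maximum principle,

$$|q(z)|\le|q(s)|\,(s/|z|)^m\,e^{\kappa(\Omega(z)-\Omega(s))}\qquad(z\ne0).\tag{4}$$

Since $|q(s)|\le\max_{|z|=es}|q(z)|$, we get $m\le b\kappa(es)^\theta$. In particular $s\ge s_0$. Taking $z=-1$ in (4) gives (3), because $s^{2m}e^{-\kappa s^\theta}$ is bounded.

Put $r=|z-s|$. If $r\le s/2$, then

$$(s/|z|)^m\le e^{2mr/s},\qquad \Omega(z)-\Omega(s)\le b\theta(s/2)^{\theta-1}r.$$

So (2) follows from (4) and the bound on $m$. If $r>s/2$, then $z$ and $s$ lie in the disc of radius $3r$ about $0$. Applying (4) on its boundary gives $|q(z)|\le|q(s)|e^{b\kappa(3r)^\theta}$. In this case $r^\theta\le2rs^{\theta-1}$, so (2) holds again. ∎

## 3 Pushforward bounds in Weyl algebras

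### 3.1 Weyl algebra basics and problem statement

The Weyl algebra $\mathcal W_n$ is generated by the operators $x_1,\dots,x_n,\partial_1,\dots,\partial_n$ on the Schwartz space $\mathcal S(\mathbb R^n)$, with $x_i^\star=x_i$ and $\partial_i^\star=-\partial_i$. Every element has a unique expansion $f=\sum c_{ab}\,x^a(-i\partial)^b$. Its *degree* is the largest $|a|+|b|$ that occurs. For $f=f^\star$ let

$$\sigma_{\min}(f)=\inf\{\langle fv,v\rangle\colon v\in\mathcal S(\mathbb R^n),\ \|v\|=1\}.$$

We call $f$ *semibounded* if $f=f^\star$ and $\sigma_{\min}(f)>-\infty$. Then $\sigma_{\min}(f)$ is the bottom of the spectrum of the Friedrichs extension $\hat f$.

Let $f$ be semibounded of degree $D\ge1$, and put $f_k(x,\xi)=\sum_{|a|+|b|=k}c_{ab}x^a\xi^b$. Reordering a monomial produces corrections whose degree is lower by at least two, so $f_D$ and $f_{D-1}$ are real. Testing $f$ on a fixed unit vector, translated by $Rx$ and modulated by $R\xi$, gives $R^Df_D(x,\xi)+O(R^{D-1})$. Hence $f_D\ge0$ and $D$ is even.

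A *normal state* is a functional

$$\phi(a)=\sum_k\langle av_k,v_k\rangle,$$

where $v_k\in\mathcal S(\mathbb R^n)$, $\sum\|v_k\|^2=1$, and $\sum\|av_k\|^2<\infty$ for all $a\in\mathcal W_n$. Let $h_\alpha$ be the orthonormal Hermite functions and $N=\frac12(-\Delta+|x|^2-n)$, so that $Nh_\alpha=|\alpha|h_\alpha$. The *Gaussian vector state* of [KMV26, Example 8] is

$$\phi_0(a)=\langle au,u\rangle,\qquad u=h_0=\pi^{-n/4}e^{-|x|^2/2}.$$

The vector $u$ can be orthogonal to the ground state of $f$. To remove this trivial obstruction we also consider the *thermal states*

$$\phi_T(a)=(1-e^{-1/T})^n\sum_\alpha e^{-|\alpha|/T}\langle ah_\alpha,h_\alpha\rangle\qquad(T>0).$$

For a semibounded $f$ and a normal state $\phi$, the *pushforward hierarchy* is

$$\eta_d(f,\phi)=\max\Big\{\eta\colon\ \big(\phi(f^{i+j+1})\big)_{i,j=0}^d\succeq\eta\,\big(\phi(f^{i+j})\big)_{i,j=0}^d\Big\}.$$

We say that it is *complete for $(f,\phi)$* if $\eta_d(f,\phi)\to\sigma_{\min}(f)$.

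The *pushforward measure* $\mu(B)=\sum_k\|\mathbf 1_B(\hat f)v_k\|^2$ has moments $\phi(f^j)$. Adding a constant to $f$ shifts $\eta_d$ and $\sigma_{\min}$ equally. In the proofs of this section we therefore assume $\sigma_{\min}(f)=0$, so that $\eta_d(f,\phi)=\eta_d(\mu)$. We write $\mu_T$ for the pushforward measure of $\phi_T$. Note that

$$\mu_T\ge(1-e^{-1/T})^n\mu_0.\tag{5}$$

### 3.2 Thermal states

**Theorem 4.** *Let $f\in\mathcal W_n$ be semibounded.*

(a) *If $\deg f\le4$, the hierarchy is complete for $(f,\phi_T)$ for every $T>0$. For $T=0$ it converges to $\min\operatorname{supp}\mu_0$.*

(b) *If $\deg f>4$, then $\lim_d\eta_d(f,\phi_T)>\sigma_{\min}(f)$ for all sufficiently large $T$.*

*Proof.* (a) Each generator maps $\operatorname{span}\{h_\alpha\colon|\alpha|\le k\}$ into the corresponding span for $k+1$, with norm at most $\sqrt{2(k+1)}$. For $j\ge1$ and $T>0$ it follows that

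$$\|f^jh_\alpha\|\le C^j(|\alpha|+4j)^{2j}\le C^j(2j)!\,(2T)^{2j}e^{(|\alpha|+4j)/(2T)}.$$

Summing over $\alpha$ gives $\int t^j\,\mathrm d\mu_T\le C^j(2j)!$, with $C$ depending on $T$. So Lemma 1 applies to $\mu_T$, and by (5) also to $\mu_0$. For $T>0$ the support of $\mu_T$ is the whole spectrum of $\hat f$, since the $h_\alpha$ form a basis.

(b) Here $D=\deg f\ge6$. We first show that $\mu_T$ charges every short window at high energy, using a standard WKB quasimode.

Choose $(x_0,\xi_0)$ with $f_D(x_0,\xi_0)=1$. By Euler's identity the gradient of $f_D$ is nonzero there. The Fourier transform preserves $\phi_T$ and interchanges $x$ and $\xi$ up to sign, so we may assume that $\partial f_D/\partial\xi_i\ne0$ at this point for some $i$. The implicit function theorem and the Cauchy–Kovalevskaya theorem then give a real analytic function $S(y,\varepsilon)$ near $(x_0,0)$ with

$$(f_D+\varepsilon f_{D-1})(y,\nabla_yS)=1.$$

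Fix a smooth $\chi$ with $\|\chi\|=1$ and small support near $x_0$. For large $R$ define the unit vector

$$g_R(x)=R^{-n/2}\chi(x/R)\exp\big(iR^2S(x/R,1/R)\big).$$

In the variable $y=x/R$, the operators $x$ and $-i\partial$ act on the amplitude $\chi$ as $Ry$ and $R(\nabla_yS-iR^{-2}\nabla_y)$. Hence there is $K$, depending only on $f$, such that for large $R$

$$\|(f-R^D)g_R\|\le KR^{D-2},\qquad\langle Ng_R,g_R\rangle\le KR^2.$$

Put

$$J_R=\{t\colon|t-R^D|\le4KR^{D-2}\},\qquad P=\mathbf 1_{J_R}(\hat f),\qquad Q=\mathbf 1_{[0,16KR^2]}(N).$$

Both $\|(1-P)g_R\|$ and $\|(1-Q)g_R\|$ are at most $\frac14$. So $PQ$ has operator norm, and therefore Hilbert–Schmidt norm, at least $\frac12$. This says that $\sum_{|\alpha|\le16KR^2}\|Ph_\alpha\|^2\ge\frac14$, and so

$$\mu_T(J_R)\ge\tfrac14(1-e^{-1/T})^n\,e^{-16KR^2/T}.\tag{6}$$

Now let $0\ne p\in\mathbb R[t]$. Apply Lemma 3 to $p$ with $\theta=2/D$ and $\kappa=1/(32AK)$, and write $s=R^D$. Take $s_0$ so large that (6) holds and $J_R\subset[1,\infty)$.

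By (2), $|p|\le e|p(s)|$ on the disc of radius $32KR^{D-2}$ about $s$. By the Schwarz lemma, $|p-p(s)|\le\frac{e+1}{8}|p(s)|\le\frac12|p(s)|$ on $J_R$. Together with (6) and (3) this gives

$$\int tp^2\,\mathrm d\mu_T\ge c\,p(s)^2e^{-16KR^2/T}\ge c\,p(-1)^2e^{(\kappa-16K/T)R^2}.$$

For $T\ge16K/\kappa$ we obtain (1), and Lemma 2 finishes the proof. ∎

The restriction to large $T$ in (b) is necessary; see Example 11.

### 3.3 Schrödinger operators

The proof of (6) uses all Hermite functions up to order $16KR^2$. For the single vector $u$, the spectral weights are exponentially small and are swamped by the error of a quasimode. We avoid estimating them. Instead we show that, near a point where $V$ takes the value $s$ from Lemma 3, the function $q(f)u$ is close to $q(s)u$.

**Theorem 5.** *Let $f=V(x)+g\in\mathcal W_n$ be semibounded, where $V$ is a real polynomial of degree $D>4$ and $\deg g\le D-3$. Then $\lim_d\eta_d(f,\phi_T)>\sigma_{\min}(f)$ for every $T\ge0$.*

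*Proof.* By (5) and Lemma 2 it suffices to prove (1) for $\mu_0$. The leading form of $V$ is $f_D$, so $D\ge6$ and this form equals $1$ at some $x_0\in\mathbb R^n$. Put

$$\varepsilon=\frac1{2D},\qquad\gamma=2+\varepsilon,\qquad\theta=\frac\gamma D<\frac12.$$

Given $0\ne p\in\mathbb R[t]$, apply Lemma 3 to $q(t)=tp(t)$, with $\kappa=1$ and a large $s_0$ to be fixed below. We can write $s=V(Rx_0)$ with $R\ge1$ and $\frac12R^D\le s\le2R^D$.

Let $L=u^{-1}fu-s$. Then $L=(V-s)+\tilde g$, where $\tilde g$ arises from $g$ by the substitution $\partial_i\mapsto\partial_i-x_i$. In particular $\deg\tilde g\le D-3$. Taylor's formula gives

$$q(f)u=Fu,\qquad F=q(s)+\sum_{j\ge1}\frac{q^{(j)}(s)}{j!}\,L^j1.\tag{7}$$

Write $\|\cdot\|_\delta$ for the supremum norm on the polydisc in $\mathbb C^n$ with center $Rx_0$ and radius $\delta$. Fix $j\ge1$ and set

$$B=\max\{R,j^{1/\gamma}\},\qquad\rho=jB^{-1-2\varepsilon},\qquad r=jB^{D-\gamma}.$$

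Then $R^{-2}\le\rho\le B$. On the polydisc of radius $2\rho$ we have $|x|\le CB$ and $|V-s|\le C\rho B^{D-1}$. By Cauchy's estimates, shrinking the radius by $\rho/j$ costs a factor $Cj/\rho=CB^{1+2\varepsilon}$ per derivative. Thus, for every polynomial $w$ and every $\delta\le2\rho$,

$$\|Lw\|_\delta\le C\big(\rho B^{D-1}+B^{(1+2\varepsilon)(D-3)}\big)\|w\|_{\delta+\rho/j}\le CrB^{-\varepsilon}\|w\|_{\delta+\rho/j}.$$

The last step uses $\rho B^{D-1}=rB^{-\varepsilon}=jB^{D-2-2\varepsilon}$ and $(1+2\varepsilon)(D-3)=D-2-6\varepsilon$. Iterating $j$ times, as in Ovsyannikov's method, we get

$$\|L^j1\|_{R^{-2}}\le\|L^j1\|_\rho\le(CrR^{-\varepsilon})^j.$$

If $B=R$ then $rs^{\theta-1}\le2j$, and otherwise $r^\theta=j$. So (2) and Cauchy's estimate on the circle $|z-s|=r$ yield

$$|q^{(j)}(s)|/j!\le r^{-j}e^{2Aj}|q(s)|.$$

The constants in these two bounds do not depend on $s_0$. Hence we can fix $s_0$ so large that (7) gives

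$$\|F-q(s)\|_{R^{-2}}\le|q(s)|\sum_{j\ge1}(CR^{-\varepsilon})^j\le\tfrac12|q(s)|.$$

Translate and rescale a fixed smooth bump function to obtain $\chi\ge0$ with integral $1$, supported within distance $R^{-2}$ of $Rx_0$. Then

$$\langle f\chi,\chi\rangle\le CR^C,\qquad|\langle q(f)u,\chi\rangle|\ge\tfrac12|q(s)|\int u\chi\ge|q(s)|e^{-CR^2}.$$

The form of $f$ is nonnegative, so by the Cauchy–Schwarz inequality

$$|\langle q(f)u,\chi\rangle|^2=|\langle f\,p(f)u,\chi\rangle|^2\le\langle f\chi,\chi\rangle\int tp^2\,\mathrm d\mu_0.$$

Combining these bounds with (3), we arrive at

$$p(-1)^2=q(-1)^2\le C\exp\big(CR^2-\tfrac12R^\gamma\big)\int tp^2\,\mathrm d\mu_0.$$

Since $\gamma>2$, the exponential is bounded in $R$. This is (1). ∎

**Corollary 6.** *Let $H=-\hbar^2\Delta+V$, where $\hbar\ge0$ and $V$ is a real polynomial on $\mathbb R^n$ that is bounded below. Let $T\ge0$. The hierarchy is complete for $(H,\phi_T)$ if and only if $\deg V\le4$.*

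*Proof.* By Theorems 4(a) and 5, it remains to show that $m=\min\operatorname{supp}\mu_0$ equals $\sigma_{\min}(H)$. The semigroup $e^{-s\hat H}$ preserves positivity, by the Trotter formula. Every $w\in C_c^\infty(\mathbb R^n)$ satisfies $|w|\le Cu$, so

$$\langle e^{-s\hat H}w,w\rangle\le C^2\langle e^{-s\hat H}u,u\rangle\le C^2e^{-sm}\qquad(s>0).$$

Thus the spectral measure of $w$ is supported in $[m,\infty)$. Such $w$ are dense, so $\hat H\ge m$. ∎

### 3.4 No normal state is complete in degree six

For multiplication operators one can avoid the failure by choosing a state with lighter tails. In the Weyl algebra an uncertainty principle prevents this. Let

$$X_\vartheta=x_1\cos\vartheta-i\partial_1\sin\vartheta=e^{i\vartheta N}x_1e^{-i\vartheta N}.$$

**Theorem 7.** *Let $\phi$ be a normal state on $\mathcal W_n$. For almost every $\vartheta$,*

$$\lim_{d\to\infty}\eta_d(X_\vartheta^6,\phi)>0=\sigma_{\min}(X_\vartheta^6).$$

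*Proof.* Choose a nonzero vector $v_k$ in the definition of $\phi$ and expand it in the Hermite functions of $x_2,\dots,x_n$. Let $w\in\mathcal S(\mathbb R)$ be a nonzero coefficient, and write $w=\sum_{j\ge m}c_jh_j$ with $c_m\ne0$. With $w_\vartheta=\sum c_je^{-ij\vartheta}h_j$, the pushforward measure $\mu$ of $X_\vartheta^6$ satisfies

$$\int tp^2\,\mathrm d\mu\ge\int_{\mathbb R}x^6p(x^6)^2|w_\vartheta(x)|^2\,\mathrm dx.\tag{8}$$

The $c_j$ are summable and the $h_j$ are uniformly bounded. Hence $w_\vartheta(x)$ is bounded, and $\zeta\mapsto\sum c_j\zeta^{j-m}h_j(x)$ is holomorphic in the unit disc and continuous on its closure. By subharmonicity,

$$\frac1{2\pi}\int_0^{2\pi}\log|w_\vartheta(x)|\,\mathrm d\vartheta\ge\log|c_mh_m(x)|.$$

Let $\varrho(x)=3x^2/(\pi(1+x^6))$, the probability density under which $x^3$ has the Cauchy distribution. The function $\varrho\log|h_m|$ is integrable. By Tonelli's theorem, $\varrho\log|w_\vartheta|$ is integrable for almost every $\vartheta$.

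Fix such a $\vartheta$. We conclude by the argument behind Krein's indeterminacy criterion [Akh65]. Apply the Poisson inequality to $z\mapsto p(z^2)$ at $z=i$, and then Jensen's inequality:

$$\log p(-1)^2\le\int\varrho\log p(x^6)^2\,\mathrm dx\le\log\int x^6p(x^6)^2|w_\vartheta|^2\,\mathrm dx-\int\varrho\log\frac{x^6|w_\vartheta|^2}{\varrho}\,\mathrm dx.$$

The last integral is finite and independent of $p$. With (8) this gives (1), and Lemma 2 applies. ∎

## 4 The quartic oscillator

We now find the convergence rate in the borderline degree, for a family that includes [KMV26, Example 16(b)].

**Theorem 8.** *Let $H=-\partial^2+\omega x^2+\beta x^4\in\mathcal W_1$, with $\omega\in\mathbb R$ and $\beta>0$. Then*

$$\lim_{d\to\infty}\frac{\log\big(\eta_d(H,\phi_0)-\sigma_{\min}(H)\big)}{\log^3d}=-\frac{2}{3\pi^3\beta}.$$

The proof compares the error with the mass of the ground state outside the interval $|x|\le\log d/(\pi\sqrt\beta)$.

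After adding a constant $v_0$, we may assume that $V=v_0+\omega x^2+\beta x^4\ge1$. Let $\psi_0>0,\psi_1,\dots$ be the real normalized *even* eigenfunctions of $H$, with eigenvalues $E_j=k_j^2$, where $1\le k_0<k_1<\cdots$. The pushforward measure has mass $w_j=\langle u,\psi_j\rangle^2$ at $E_j$, and $w_0>0$. Put $a=\beta^{-1/2}$.

We use two classical facts. The first is the Bohr–Sommerfeld formula [Tit62, Chapter VII],

$$\frac1\pi\int_0^\infty(E_j-V)_+^{1/2}\,\mathrm dx=j+O(1).$$

It also holds for $\omega<0$, where $V$ is a bounded perturbation of a convex potential. It implies

$$j\le Ck_j^{3/2},\qquad k_{j+1}-k_j\le Ck_j^{-1/2}.\tag{9}$$

The second is the Liouville–Green approximation [Olv74, Chapter 6], which gives

$$\log\int_{|x|>L}\psi_0^2\,\mathrm dx=-\Big(\frac23\sqrt\beta+o(1)\Big)L^3\qquad(L\to\infty).\tag{10}$$

### 4.1 The weights of the pushforward measure

The Laplace transform in $x^2$ turns the eigenvalue equation into another second order equation. A transformation of this kind underlies [BG93].

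**Lemma 9.** *For all large $j$,*

$$\psi_j(0)^2\ge1/E_j,\qquad k_j^{-C}e^{-ak_j}\le w_j\le k_j^Ce^{-ak_j}.$$

*Proof.* Write $\psi=\psi_j$ and $E=E_j$. From $\|\psi'\|^2+\int V\psi^2=E$ we get

$$\|\psi\|_{L^1}\le C\sqrt E,\qquad\int|V'|\psi^2\le CE^{3/4},\qquad|\psi(x)-\psi(0)|\le\sqrt{E|x|}.$$

Differentiation verifies the identity

$$\psi'(x)^2+(E-V(x))\psi(x)^2=\int_x^\infty V'\psi^2.$$

It shows that $\psi_j\to0$ locally uniformly. Since $V'(x)\to\infty$ as $x\to\infty$, it follows that $\int_0^\infty V'\psi_j^2\to\infty$. The identity at $x=0$ now gives the first claim.

For $\operatorname{Re}s\ge0$ let $Z(s)=\int\psi(x)e^{-sx^2}\mathrm dx$. Then $|Z|\le C\sqrt E$ and $w_j=\pi^{-1/2}Z(\frac12)^2$. Moving $H$ onto $e^{-sx^2}$ gives

$$\beta Z''+(4s^2-\omega)Z'+(2s+v_0)Z=EZ.$$

Put $\nu=ak_j$ and $y(s)=Z(s)\exp\big((\frac43s^3-\omega s)/(2\beta)\big)$. Then

$$y''=\Big(\nu^2+\frac{2s-v_0}\beta+\frac{(4s^2-\omega)^2}{4\beta^2}\Big)y.\tag{11}$$

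We claim that $\delta=|y(0)|+|y'(0)|$ is at least $\nu^{-C}$. For real $r$, the function $Y(r)=y(ir)$ satisfies $|Y(r)|=|Z(ir)|$ and

$$Y''=-(W+2ir/\beta)Y,\qquad W=\nu^2-\frac{v_0}\beta+\frac{(4r^2+\omega)^2}{4\beta^2}\ge c(1+r^4).$$

The quantity $\mathcal E=|Y|^2+|Y'|^2/W$ therefore obeys

$$|\mathcal E'|\le\Big(\frac{|W'|}W+\frac{2|r|}{\beta\sqrt W}\Big)\mathcal E\le\frac{C\,\mathcal E}{1+|r|}.$$

So $|Z(s)|\le C|1+s|^C\delta$ on the imaginary axis. By the Phragmén–Lindelöf principle the same holds in the right half-plane. On the other hand, at $s=E^5$ the bounds on $\psi(0)$ and $\psi(x)-\psi(0)$ give

$$|Z(s)|\ge\sqrt\pi\,E^{-3}-CE^{-13/4}\ge E^{-3}.$$

This proves the claim.

On $[0,2]$, equation (11) has Liouville–Green solutions $y_\pm(s)=e^{\pm\nu s}(1+O(1/\nu))$ with $y_\pm'(0)=O(\nu)$. Write $y=A_+y_++A_-y_-$. Since $y(0)$ and $y(2)$ are $O(\nu)$, we have $A_-=O(\nu)$ and $A_+=O(\nu e^{-2\nu})$. The claim then forces $|A_-|\ge\nu^{-C}$. Hence $y(\frac12)=A_-e^{-\nu/2}(1+o(1))$, which gives the bounds on $w_j$. ∎

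### 4.2 Polynomials and functions of exponential type

For the weight $e^{-b|k|}$, polynomials of degree $2d$ behave like entire functions of exponential type $\frac{2b}\pi\log d$. This logarithmic scale is familiar in weighted approximation [Lub07]. We need the following form of it.

**Lemma 10.** *Let $b>0$ and $d\ge1$.*

(a) *For $y\ge0$ put $\Lambda=e^{\pi y/(2b)}$. There is an even $P_y\in\mathbb R[k]_{2d}$, continuous in $y$, with*

$$|\cos(yk)-P_y(k)|\le\Lambda e^{-2d/\Lambda}e^{b|k|}\qquad(k\in\mathbb R).$$

(b) *If $P\in\mathbb R[k]_{2d}$ and $|P(k)|\le e^{b|k|}$ on $\mathbb R$, then, with $C$ depending only on $b$,*

$$|P(z)|\le C\exp\Big(b|\operatorname{Re}z|+\Big(\frac{2b}\pi\log d+C\Big)|\operatorname{Im}z|\Big)\qquad(z\in\mathbb C).$$

*Proof.* (a) Consider the Meixner–Pollaczek generating function $\big(\frac{1+\zeta}{1-\zeta}\big)^{2ibk/\pi}$. Its modulus is at most $e^{b|k|}$ for $|\zeta|<1$, and so is that of each Taylor coefficient. The $m$th coefficient is a real polynomial in $ik$ of degree at most $m$.

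At $\zeta=\frac{\Lambda-1}{\Lambda+1}$ the function equals $e^{iyk}$, and $1-\zeta\ge1/\Lambda$. Truncate the Taylor series after $m=2d$ and take the real part.

(b) Chebyshev's growth bound, applied on $[-d,d]$, gives $|P(k)|\le e^{bd}(2|k|/d)^{2d}$ for $|k|\ge d$. Let $K=C_0d$ with $C_0=C_0(b)\ge1$ large. Then $\log|P|\le\Psi$ on $\mathbb R$, where

$$\Psi(k)=b|k|\quad(|k|\le K),\qquad\Psi(k)=bK\big(1+\log(|k|/K)\big)\quad(|k|>K).$$

Since $\Psi$ is increasing and concave on $[0,\infty)$, we have $\Psi(x+k)\le b|x|+\Psi(k)$. For $y\neq0$ the Poisson inequality gives

$$\log|P(x+iy)|\le b|x|+\frac{2|y|}\pi\int_0^\infty\frac{\Psi(k)\,\mathrm dk}{k^2+y^2}\le b|x|+\frac{b|y|}\pi\big(\log(1+K^2/y^2)+4\big).$$

Finally, $|y|\log(1+K^2/y^2)\le2|y|\log K+1$. ∎

### 4.3 Proof of Theorem 8

Let $d$ be large, and put $\ell=\log d$ and $\Delta_d=\eta_d(H,\phi_0)-E_0$. Substituting $t=k^2$ gives

$$\Delta_d=\min_P\frac{\sum_{j\ge1}(E_j-E_0)w_jP(k_j)^2}{\sum_{j\ge0}w_jP(k_j)^2},\tag{12}$$

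where $P$ ranges over the nonzero even polynomials in $\mathbb R[k]_{2d}$.

**Upper bound.** Fix $0<b<a/2$ and $0<\tau<2b/\pi$, and put $L=\tau\ell$. Let $\Phi(x,k)$ solve $-\Phi''+V\Phi=k^2\Phi$ with $\Phi(0,k)=1$ and $\Phi'(0,k)=0$. It is even and entire in $k$, and

$$\Phi(x,k)=\cos kx+\int_0^x\frac{\sin k(x-y)}{k}V(y)\Phi(y,k)\,\mathrm dy.$$

Gronwall's inequality gives $|\Phi(x,k)|\le\exp(L|\operatorname{Im}k|+CL^6)$ for $|x|\le L$. Define

$$G(k)=\Big(\frac{\sin(k/k_0)}{k/k_0}\Big)^2\int_{-L}^L\psi_0(x)\Phi(x,k)\,\mathrm dx.$$

By the Paley–Wiener theorem, $G(k)=\int_0^{L+2}g(y)\cos(yk)\,\mathrm dy$ with $g$ real and $|g|\le e^{CL^6}$. Set $P=\int_0^{L+2}g(y)P_y\,\mathrm dy$. In Lemma 10(a) we have $\Lambda\le Cd^{\pi\tau/(2b)}$, and the exponent is less than $1$. Therefore

$$|P(k)-G(k)|\le\exp(b|k|-d^{\,c})\qquad(k\in\mathbb R).$$

We have $\Phi(\cdot,k_j)=\psi_j/\psi_j(0)$. So $G(k_0)$ has a nonzero limit as $d\to\infty$, and by orthogonality

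$$G(k_j)^2\le\psi_j(0)^{-2}\int_{|x|>L}\psi_0^2\qquad(j\ge1).$$

The series $\sum E_jw_j\psi_j(0)^{-2}$ and $\sum E_jw_je^{2bk_j}$ converge by Lemma 9 and (9). Hence (12) gives

$$\Delta_d\le C\int_{|x|>L}\psi_0^2+Ce^{-d^{\,c}}.$$

By (10), $\limsup\ell^{-3}\log\Delta_d\le-\frac23\sqrt\beta\,\tau^3$. This holds for every $\tau<a/\pi$.

**Lower bound.** Fix $b>a/2$ and $\tau>\tau'>2b/\pi$. Let $P$ be a minimizer in (12) with denominator $1$. Then $\sum_{j\ge1}w_jP(k_j)^2\le C\Delta_d$, which tends to $0$ by the upper bound.

By Lemma 9, only finitely many $w_j$ vanish. Multiply $P$ by the corresponding factors $k^2-E_j$. Using Lemma 9 again, we obtain an even polynomial $Q$ of degree at most $4d$ with

$$c\le|Q(k_0)|\le C,\qquad|Q(k_j)|\le C\Delta_d^{1/2}e^{bk_j}\quad(j\ge1).\tag{13}$$

We first bound $Q$ between the points $k_j$. Let $M=\max_{\mathbb R}|Q(k)|e^{-b|k|}$, attained at $k_*\ge0$, and let $U=\ell^{5/2}$. By (9) we can select $m\asymp U^{3/2}$ of the points $k_j$ in $[k_*+U,k_*+2U]$, with mutual distances at least $cU^{-1/2}$. Interpolate $Q$ at these nodes.

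The moduli of the Lagrange basis polynomials at $k_*$ have sum at most

$$\sum_{i=1}^m\frac{(2U^{3/2}/c)^{m-1}}{(i-1)!\,(m-i)!}\le e^{CU^{3/2}}.$$

By (13), the interpolant at $k_*$ therefore has modulus at most $\exp(bk_*+CU^{3/2})$. Hermite's remainder formula on the circle $|z-k_*|=6U$, with Lemma 10(b), bounds the interpolation error at $k_*$ by

$$2^{-m}\max_{|z-k_*|=6U}|Q(z)|\le2^{-m}Me^{bk_*+C\ell U}.$$

This is at most $\frac12Me^{bk_*}$, because $\ell U=o(m)$. Since $|Q(k_*)|=Me^{bk_*}$, we conclude that

$$M\le\exp(C\ell^{15/4}).\tag{14}$$

Now put $G(k)=Q(k)e^{-k^2/\ell^2}$ and $\hat G(y)=\int G(k)e^{iyk}\,\mathrm dk$. For $y\ge\tau\ell$, shift the contour to $\operatorname{Im}k=\frac12\ell^2(y-\tau'\ell)$. Lemma 10(b) gives

$$|\hat G(y)|\le M\exp\big(C\ell^2-\tfrac14\ell^2(y-\tau'\ell)^2\big).$$

As $\hat G$ is even, (14) yields $\int_{|y|>\tau\ell}|\hat G|\le e^{-c\ell^4}$.

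Fix an even unit vector $\chi\ge0$ supported in $[-1,1]$. By finite speed of propagation for the wave equation, $\cos(y\sqrt H)\chi$ is supported in $|x|\le|y|+1$. Hence

$$G(\sqrt H)\chi=\frac1{2\pi}\int\hat G(y)\cos(y\sqrt H)\chi\,\mathrm dy$$

has $L^2$ norm at most $e^{-c\ell^4}$ on $|x|>\tau\ell+1$. On the other hand, (13) shows that

$$\big\|G(\sqrt H)\chi-G(k_0)\langle\chi,\psi_0\rangle\psi_0\big\|\le\sup_{j\ge1}|G(k_j)|\le e^{C\ell^2}\Delta_d^{1/2},$$

and that $|G(k_0)\langle\chi,\psi_0\rangle|\ge c$. It follows that

$$c\Big(\int_{|x|>\tau\ell+1}\psi_0^2\Big)^{1/2}\le e^{-c\ell^4}+e^{C\ell^2}\Delta_d^{1/2}.$$

By (10), $\liminf\ell^{-3}\log\Delta_d\ge-\frac23\sqrt\beta\,\tau^3$. This holds for every $\tau>a/\pi$.

The two bounds meet at $\frac23\sqrt\beta\,(a/\pi)^3=2/(3\pi^3\beta)$. ∎

## 5 Examples

**Example 11** (The temperature matters). Let $f=N^3\in\mathcal W_1$, which has degree six, and let $p_d(t)=\prod_{j=1}^d(1-t/j^3)$. For $m\ge1$,

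$$\log|p_d(m^3)|\le m\int_0^\infty\log(1+s^{-3})\,\mathrm ds=\frac{2\pi m}{\sqrt3}.$$

Hence $\eta_d(f,\phi_T)\le\sum_{m>d}m^3e^{(4\pi/\sqrt3-1/T)m}$. So the hierarchy is complete for $0<T<\sqrt3/(4\pi)$. By Theorem 4(b) it fails for large $T$.

**Example 12** (One state for all Schrödinger operators). Let $v$ be the normalization of $\exp(-\sum_i\cosh x_i)$. Let $H$ be as in Corollary 6, with $D=\deg V$ arbitrary. Cauchy's estimates on the unit polydisc about $x\in\mathbb R^n$, in $j$ steps of size $1/j$, give

$$|H^jv(x)|\le C^j\big(j^2+(1+|x|)^D\big)^j\exp\Big(-c\sum_ie^{|x_i|}\Big).$$

Since $y^j\le(2j)!\,e^{\sqrt y}$ for $y\ge0$, we get $\|H^jv\|\le C^j(2j)!$, and Lemma 1 applies. As $v>0$, the proof of Corollary 6 shows that the hierarchy is complete for $H$ and the vector state of $v$. By Theorem 7, this state still fails for almost every $X_\vartheta^6$.

**Example 13** (Operators from the literature). A dilation reduces any starting vector $e^{-s|x|^2}$ with $s>0$ to $u$, so Corollary 6 covers all of them.

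(a) For the octic oscillator $-\partial^2+x^8$ of [Fer08], the Krylov bounds converge to a value strictly above the ground state energy, for every $s$.

(b) For $-\Delta+x_1^2x_2^2$, studied in [FG13], they converge to the ground state energy.

(c) With $\hbar=0$, the pushforward hierarchy fails for the Motzkin polynomial of [KMV26, Example 17]. It also fails for $x^6$, as expected in [SW24, Section 4].

## 6 Conclusion

Degree four is the exact limit of the pushforward hierarchy on semibounded elements of Weyl algebras. Every thermal state makes it complete up to that degree, and no normal state makes it complete in degree six. For Schrödinger operators with a polynomial potential bounded below and a Gaussian starting vector, the degree of the potential alone decides convergence.

We have not classified all elements of degree at least six for which the Gaussian vector state gives a complete hierarchy. Such elements exist, since $u$ is the ground state of $N^3$. It also remains open to determine the size of the gap in Theorem 5, and the analogue of Theorem 8 in several variables.
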